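\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont,bm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Kinf}{\mathcal{K}_{\inf}}
\newcommand{\Km}{\mathcal{K}^{-}}
\newcommand{\KP}{\mathcal{K}_{\Pi}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bQ}{\bm{Q}}

\begin{document}

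\title{On the optimality of Bayes-UCB for arbitrary priors\\ in general bandit models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the frequentist regret of Bayes-UCB, the bandit algorithm that plays the arm whose mean has the largest posterior quantile. Kaufmann proved that a truncated variant is asymptotically optimal in one-parameter exponential families, for independent priors with positive densities. Our main result allows any proper joint prior, and covers multiparameter and nonparametric rewards. At almost every instance under the prior, the expected regret of the original algorithm meets the Burnetas--Katehakis bound, provided this bound is continuous in the optimal mean. The constant improves when the prior ties the arms together. Thompson Sampling does not enjoy such a guarantee. We also show that exceptional instances can exist under a positive prior density, and we give conditions that exclude them, in exponential families of any dimension, in other parametric models, and for densities on $[0,1]$.
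\end{abstract}

\section{Introduction}

This paper gives regret guarantees for a Bayesian allocation strategy that hold whatever prior it is run with. A \emph{bandit model} is a set $\cD$ of probability distributions $Q$ on $\R$, each having a finite mean $m(Q)$. An \emph{instance} is a vector $\bnu=(\nu_1,\dots,\nu_K)\in\cD^K$, whose components are the arms. In round $t$, an agent who knows $\cD$ but not $\bnu$ selects an arm $A_t$ in view of past observations, and receives a reward $X_t$ drawn from $\nu_{A_t}$. Write $\mu_a=m(\nu_a)$ and $\mu^*=\max_a\mu_a$, and let $N_a(T)$ count the draws of arm $a$ in the first $T$ rounds. The agent seeks to keep small the \emph{regret}
\[\mathrm{R}_{\bnu}(T)=\sum_{a=1}^K(\mu^*-\mu_a)\,\bE_{\bnu}[N_a(T)].\]

Call a strategy \emph{efficient} at $\bnu$ if $\mathrm{R}_{\bnu}(T)=o(T^\alpha)$ for all $\alpha>0$. Extending the work of Lai and Robbins \cite{LR85}, Burnetas and Katehakis \cite{BK96} showed that a strategy that is efficient at all instances satisfies, whenever $\mu_a<\mu^*$,
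\begin{equation}\label{eq:LB}
\liminf_{T\to\infty}\frac{\bE_{\bnu}[N_a(T)]}{\log T}\geq\frac{1}{\Kinf(\nu_a,\mu^*)},
\end{equation}
where $\Kinf(P,\mu)=\inf\{\KL(P,Q):Q\in\cD,\ m(Q)>\mu\}$ and $\KL$ is the Kullback-Leibler divergence. A strategy with a matching upper bound is \emph{asymptotically optimal}. Frequentist constructions of such strategies are available for one-parameter exponential families \cite{CGMMS13}, bounded rewards \cite{HT10} and rewards with a bounded moment \cite{AJK21}. Recently, Ramdas \cite{Ramdas26} characterized the models in which \eqref{eq:LB} can be attained at all instances, by means of a policy that combines pairwise e-processes with forced exploration.

Bayesian strategies have the advantage that their definition is the same in every model. Their optimality, however, has mostly been established one model and one prior at a time. For Thompson Sampling \cite{Thompson33}, it is known with the Jeffreys prior in one-parameter exponential families \cite{KKM13}, with particular improper priors for Gaussian and uniform rewards of unknown scale \cite{HT14,LCS23}, and for variants based on Dirichlet weights in nonparametric models \cite{RH20,BSH23}. General priors are treated in \cite{JPBM23} through fractional posteriors, without the optimal constant. The Bayes-UCB algorithm was introduced in \cite{KCG12} and analyzed there for Bernoulli rewards and uniform priors. A Gaussian variant with correlated priors is studied in \cite{SRL15}.

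The closest result to ours is the main theorem of Kaufmann \cite{Kaufmann18}. It states that Bayes-UCB, with quantiles of order $1-1/(t\log^ct)$, is asymptotically optimal under four conditions: $\cD$ is a one-parameter exponential family; the arms have independent priors with positive densities; $c\geq7$; and the empirical means are truncated to a known compact interval that contains the true means.

Our main contribution, Theorem~\ref{thm:main}, is that for $c>0$ \emph{no condition on the prior} is needed for Bayes-UCB to reach the constant of \eqref{eq:LB} at almost every instance, as long as $\Kinf(\nu_a,\cdot)$ is left-continuous at $\mu^*$. The prior may be dependent across arms, singular, or nonparametric and undominated. The model may be an exponential family of any dimension, a location-scale family, the set of all distributions on $[0,1]$, or a heavy-tailed moment class. Moreover, Bayes-UCB does not pay for the alternatives that the prior excludes once the law of the best arm is known. The key tool is a large deviation bound for posterior distributions that needs no prior mass condition (Lemma~\ref{lem:tail}).

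We then examine the limits of this statement. It is false for Thompson Sampling and for $c=0$ (Proposition~\ref{prop:TS}). The words ``almost every'' cannot be dropped, even for Bernoulli rewards and a positive joint density (Proposition~\ref{prop:exception}). Theorem~\ref{thm:every} gives conditions under which the bound holds at a prescribed instance. In particular, it extends the guarantee of \cite{Kaufmann18}, at \emph{every} instance, to exponential families of any dimension and to a large class of dependent priors, for all $c\geq0$ and without truncation.

Section~\ref{sec:models} describes the models and the tests that they admit. Section~\ref{sec:main} presents Bayes-UCB and proves the main theorem. Section~\ref{sec:every} deals with exceptional instances. The more technical proofs are in the appendix.

\paragraph{Notation} The successive rewards of arm $a$ are $(Y_{a,s})_{s\geq1}$, so that $X_t=Y_{A_t,N_{A_t}(t)}$. Under $\bP_{\bnu}$ they are all independent, and $Y_{a,s}\sim\nu_a$. We let $\cF_t=\sigma(A_1,X_1,\dots,A_t,X_t)$ and write $Q^n$ for the law of $n$ independent draws from $Q$. We use the conventions $\inf\emptyset=\infty$ and $1/\infty=0$.

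\section{(Bayesian) general bandit models}\label{sec:models}

\subsection{Closed models and exponential families}

Let $\cM$ be the set of probability distributions on $[-\infty,+\infty]$. With the topology of weak convergence, it is a compact metrizable space.

\begin{definition}\label{def:closed}
A model $\cD$ is \emph{closed} if it is a Borel subset of $\cM$, if $m$ is continuous on $\cD$, and if $\cD$ contains every $Q$ in its closure such that $\KL(P,Q)<\infty$ for some $P\in\cD$.
\end{definition}

Any compact subset of $\cM$ on which the mean is finite and continuous is a closed model. Examples are the set of all distributions on $[0,1]$, the moment class $\{Q:\int|x|^{1+\varepsilon}dQ\leq M\}$, and finite Gaussian mixtures with parameters in a compact set. The location-scale family generated by any density with a finite mean is closed as well, because its limit points outside the family are purely atomic.

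A $d$-dimensional \emph{exponential family} consists of distributions $\nu_\theta$ with finite means and densities
\[\exp\big(\theta\cdot S(x)-b(\theta)\big),\qquad\theta\in\Theta,\]
with respect to a measure $\xi$ on $\R$. Here $\Theta\subseteq\R^d$ is open and convex, and no non-trivial linear combination of the components of $S$ is $\xi$-almost everywhere constant. Thus $b$ is smooth and strictly convex on $\Theta$. The family is \emph{regular} if $\Theta=\{\theta:\int e^{\theta\cdot S}d\xi<\infty\}$. We identify $\cD$ with $\Theta$ and give it the Euclidean topology. The mean is continuous, since the two functions $\theta\mapsto\int x^{\pm}e^{\theta\cdot S(x)}d\xi(x)$ are finite and convex on $\Theta$. The setting of \cite{Kaufmann18} corresponds to $d=1$ and $S(x)=x$. Gaussian, Gamma and Beta distributions with both parameters unknown correspond to $d=2$.

The following assumption is in force throughout.

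\begin{assumption}\label{ass:model}
The model $\cD$ is closed, or is an exponential family.
\end{assumption}

\subsection{Kullback-Leibler divergence and tests}\label{sec:KL}

The \emph{KL balls} $\{Q\in\cD:\KL(P,Q)\leq J\}$, for $P\in\cD$ and $J<\infty$, are compact in a closed model, because $\KL(P,\cdot)$ is lower semicontinuous on $\cM$. They are also compact in a regular exponential family: they are closed in $\R^d$ by Fatou's lemma, and bounded by \eqref{eq:growth} below.

For $B\subseteq\cD$, let $\KL(P,B)=\inf_{Q\in B}\KL(P,Q)$. With $B_v=\{Q\in\cD:m(Q)\geq v\}$, define
\[\Km(P,\mu)=\sup_{v<\mu}\KL(P,B_v).\]
This is the left limit at $\mu$ of the non-decreasing function $\Kinf(P,\cdot)$. Hence $\Km(P,\mu)=\Kinf(P,\mu)$ for all but countably many $\mu$. The equality $\Km(\nu_a,\mu^*)=\Kinf(\nu_a,\mu^*)$ always holds in the following situations.
\begin{itemize}
\item The model is a one-parameter family as in \cite{Kaufmann18}, where the divergence is a continuous function of the means.
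\item The model is convex and contains some $R$ with $m(R)>\mu^*$. Indeed, replacing $Q\in B_v$ by $(1-\eta)Q+\eta R$ adds at most $-\log(1-\eta)$ to the divergence, and gives a mean above $\mu^*$ when $v$ is close to $\mu^*$. This covers bounded rewards and moment classes, unless $\mu^*$ is the largest possible mean.
\item The KL balls are compact, $\KL(\nu_a,\cdot)$ is continuous and $m$ has no local maximum. Then $\Km(\nu_a,\mu^*)$, if finite, is attained at a point of $B_{\mu^*}$, which is a limit of points with larger means. This covers regular exponential families in which $x$ is a component of $S(x)$, and Student location-scale families.
\end{itemize}

Our analysis accesses the divergence through the tests given by the next lemma. It matters that a single \emph{countable} collection of tests serves for all hypotheses.

\begin{lemma}\label{lem:tests}
There is a countable collection $\cT$ of sequences $F=(F_n)_{n\geq1}$ of Borel sets $F_n\subseteq\R^n$ with the following property. Let $P\in\cD$ and let $B$ be a closed subset of $\cD$ with $P\notin B$. Then $\KL(P,B)>0$, and for every $0<J<\KL(P,B)$ there exist $F\in\cT$ and $C,\kappa>0$ such that, for all $n\geq1$,
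\[P^n(F_n^c)\leq Ce^{-\kappa n}\qquad\text{and}\qquad Q^n(F_n)\leq e^{-nJ}\ \text{ for all }Q\in B.\]
\end{lemma}

The proof is in Appendix~\ref{app:tests}. For closed models it is the covering argument familiar from large deviation upper bounds \cite{DZ98}. The role of weak semicontinuity in the existence of tests with the optimal rate is discussed in \cite{Ramdas26}, which also shows that such tests need not exist in an arbitrary model.

\subsection{Posterior distributions}

A \emph{prior} is any probability distribution $\Pi$ on $\cD^K$. Under $\bP^\Pi$, an instance $\bQ=(Q_1,\dots,Q_K)$ is drawn from $\Pi$ and the game is then played on $\bQ$. Thus $\bP^\Pi(E)=\int\bP_{\bnu}(E)\,d\Pi(\bnu)$ for any event $E$ that depends only on rewards and actions. We keep the letter $\bnu$ for a fixed instance.

The posterior $\Pi_t$ is the conditional law of $\bQ$ given $\cF_t$ under $\bP^\Pi$. We fix an arbitrary version of it, in the form of a Markov kernel from histories to $\cD^K$, so that $\Pi_t$ is also defined under each $\bP_{\bnu}$. Neither densities nor Bayes' formula are needed for the main theorem.

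For two arms $a\neq i$, we let $\cS_{a,i}\subseteq\cD^2$ be the topological support of the law of $(Q_a,Q_i)$ under $\Pi$.

\section{Bayes-UCB: an optimal policy for every prior}\label{sec:main}

\subsection{Algorithm and main result}

Fix $c\geq0$ and an integer $t_0\geq3$. The first $t_0$ arms are chosen in any fixed order. For $t\geq t_0$, set
\[\delta_t=\frac{1}{t(\log t)^c},\qquad q_a(t)=\inf\big\{v\in\R:\Pi_t(m(Q_a)>v)\leq\delta_t\big\}.\]
So $q_a(t)$ is the quantile of order $1-\delta_t$ of the marginal posterior on the mean of arm $a$, and
\begin{equation}\label{eq:quantile}
q_a(t)>v\quad\Longleftrightarrow\quad\Pi_t(m(Q_a)>v)>\delta_t.
\end{equation}
Bayes-UCB \cite{KCG12} selects $A_{t+1}\in\operatorname{argmax}_aq_a(t)$. Ties are broken by any measurable rule.

\begin{theorem}\label{thm:main}
Let $\cD$ satisfy Assumption~\ref{ass:model}, let $\Pi$ be any prior on $\cD^K$, and let $c>0$. For $\Pi$-almost every $\bnu$, Bayes-UCB satisfies the following for every suboptimal arm $a$.
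\begin{enumerate}
\item One has
\[\limsup_{T\to\infty}\frac{\bE_{\bnu}[N_a(T)]}{\log T}\leq\frac{1}{\Km(\nu_a,\mu^*)}<\infty.\]
\item If $\cD$ is closed or is a regular exponential family, and $\bnu$ has a unique optimal arm $a^*$, then
\[\limsup_{T\to\infty}\frac{\bE_{\bnu}[N_a(T)]}{\log T}\leq\frac{1}{\KP(\bnu,a)},\]
where $\KP(\bnu,a)=\inf\{\KL(\nu_a,Q):m(Q)\geq\mu^*,\ (Q,\nu_{a^*})\in\cS_{a,a^*}\}$.
\end{enumerate}
\end{theorem}

In the situations of Section~\ref{sec:KL}, the first statement matches \eqref{eq:LB}. For rewards in $[0,1]$, it applies for example to Dirichlet processes, P\'olya trees and mixture priors, and to hierarchical versions of them that share parameters across arms.

The comparison with \eqref{eq:LB} remains meaningful among strategies that are only efficient almost everywhere. The proof of \eqref{eq:LB} (see \cite{GMS19}) gives $\liminf_T\bE_{\bnu}[N_a(T)]/\log T\geq1/\KL(\nu_a,Q)$ for any $Q$ with $m(Q)>\mu^*$, as soon as the strategy is efficient at $\bnu$ and at the instance in which $Q$ replaces $\nu_a$. For a product prior and almost every $\bnu$, Fubini's theorem shows that this applies to almost every such $Q$. If the prior has full support and $\KL(\nu_a,\cdot)$ is continuous, \eqref{eq:LB} follows.

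The second statement is stronger than the first, since $\KP(\bnu,a)\geq\Km(\nu_a,\mu^*)$. Here are three consequences.
\begin{itemize}
\item For Gaussian arms with unknown means and variances, one has $\Kinf(\nu_a,\mu^*)=\frac12\log(1+(\mu^*-\mu_a)^2/\sigma_a^2)$. If the prior gives all arms the same unknown variance $\sigma^2$, then $\KP(\bnu,a)\geq(\mu^*-\mu_a)^2/(2\sigma^2)$. Bayes-UCB does as well as an optimal strategy that knows $\sigma$.
\item In a moment class, suppose that under the prior the arms are translates of one unknown noise distribution. Only translates of $\nu_a$ then enter $\KP(\bnu,a)$, as if the noise distribution were known.
\item For $K=2$ and any prior, $1/\KP(\bnu,a)$ is the constant in the lower bound of Graves and Lai \cite{GL97} for the structured problem whose set of instances is the support of $\Pi$, except that their constraint $m(Q)>\mu^*$ is strict.
\end{itemize}
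We do not claim the Graves--Lai constant for $K\geq3$, where optimistic algorithms are known to miss it in some structured problems \cite{LS17}.

\subsection{What quantiles achieve and samples do not}

Thompson Sampling draws an instance from $\Pi_t$ and plays its best arm. Although it uses the same posterior as Bayes-UCB, it does not satisfy Theorem~\ref{thm:main}. The following example, proved in Appendix~\ref{app:TS}, also shows that the condition $c>0$ cannot be relaxed.

\begin{proposition}\label{prop:TS}
Consider two arms in the closed model of Bernoulli distributions with means in $[0,1]$, and an integer $M\geq1$. Under $\Pi$, let the vector of means be $(0,1/4)$ with probability $M/(M+1)$, and $(1/2,1/4)$ otherwise. At the instance $\bnu$ with means $(1/2,1/4)$, both Thompson Sampling and Bayes-UCB with $c=0$ satisfy
\[\liminf_{T\to\infty}\frac{\bE_{\bnu}[N_2(T)]}{\log T}\geq\frac{M}{8\log2}.\]
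\end{proposition}

This instance has positive prior probability, and the right-hand side exceeds $1/\Km(\nu_2,1/2)$ by an arbitrarily large factor as $M$ grows.

\subsection{Tail bounds for posterior distributions under an arbitrary prior}

The analysis of \cite{Kaufmann18} rests on deterministic upper and lower bounds on posterior tails, which use the positivity of the prior density. Large deviation results for posteriors are also known for Dirichlet processes \cite{GO00}, and for dominated models under conditions on the prior \cite{Shalizi09}. With an arbitrary prior there may be no likelihood to work with. We therefore integrate over the prior, as in Doob's consistency theorem \cite{Doob49}, and compare posterior probabilities with the errors of tests, an idea that goes back to Schwartz \cite{Schwartz65} (see \cite{Kleijn21} for its prior-averaged form). The next lemma shows that this route preserves the instance-dependent exponent, and is insensitive to adaptive sampling of the other arms.

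For a Borel set $B\subseteq\cD$, define
\[W_{a,n}(B)=\sup\{\Pi_t(Q_a\in B):\ t\text{ such that }N_a(t)=n\},\]
with $W_{a,n}(B)=0$ if there is no such $t$.

\begin{lemma}\label{lem:tail}
For any prior $\Pi$ and any strategy, $\Pi$-almost every $\bnu$ has the following property. For every arm $a$, every closed $B\subseteq\cD$ with $\nu_a\notin B$ and every $0<I<\KL(\nu_a,B)$,
\[\sum_{n\geq1}\bP_{\bnu}\big(W_{a,n}(B)>e^{-nI}\big)<\infty.\]
\end{lemma}

\begin{proof}
Fix an arm $a$, a sequence $F\in\cT$ and rational numbers $0<I'<J$. Introduce the Borel set and the events
\[B^*=\{Q\in\cD:Q^n(F_n)\leq e^{-nJ}\text{ for all }n\},\qquad E_n=\{(Y_{a,1},\dots,Y_{a,n})\in F_n\}.\]
Let $\tau_n$ be the first $t$ such that $N_a(t)=n$ and $\Pi_t(Q_a\in B^*)>e^{-nI'}$. The first $n$ rewards of arm $a$ have been observed at that time, so $E_n\cap\{\tau_n=t\}\in\cF_t$. By the definition of the posterior,
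\begin{align*}
e^{-nI'}\,\bP^\Pi(E_n,\tau_n<\infty)&\leq\sum_{t}\bE^\Pi\big[\ind_{E_n\cap\{\tau_n=t\}}\,\Pi_t(Q_a\in B^*)\big]\\
&=\bP^\Pi(E_n,\ \tau_n<\infty,\ Q_a\in B^*)\\
&\leq\bE^\Pi\big[\ind_{(Q_a\in B^*)}\,Q_a^n(F_n)\big]\ \leq\ e^{-nJ}.
\end{align*}
Now $\tau_n<\infty$ exactly when $W_{a,n}(B^*)>e^{-nI'}$. Hence the sum
\begin{equation}\label{eq:series}
\sum_{n\geq1}\bP_{\bnu}\big(E_n,\ W_{a,n}(B^*)>e^{-nI'}\big)
\end{equation}
has a finite integral with respect to $\Pi$. There are countably many choices of $(a,F,I',J)$, so outside one null set all the sums \eqref{eq:series} are finite.

Take $\bnu$ outside this set, and $a,B,I$ as in the statement. Choose rationals $I<I'<J<\KL(\nu_a,B)$. Lemma~\ref{lem:tests} provides $F\in\cT$ for which $B\subseteq B^*$ and $\sum_n\bP_{\bnu}(E_n^c)<\infty$. The series in the statement is at most the sum of this last series and \eqref{eq:series}.
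\end{proof}

In place of a lower bound on posterior tails, we use the fact that posterior quantiles are calibrated under $\bP^\Pi$. This fact is standard in bounds on the Bayes risk \cite{RVR14,AKKCS23}. Here we draw from it a conclusion about individual instances.

\begin{lemma}\label{lem:optimism}
Let $c>0$. For $\Pi$-almost every $\bnu$ and every arm $i$,
\[\sum_{t=t_0}^{T}\bP_{\bnu}(q_i(t)<\mu_i)=o(\log T).\]
\end{lemma}

\begin{proof}
By \eqref{eq:quantile}, $\Pi_t(m(Q_i)>q_i(t))\leq\delta_t$. Taking expectations under $\bP^\Pi$ gives
\[\int\sum_{t\geq t_0}\frac{\bP_{\bnu}(q_i(t)<\mu_i)}{\log t}\,d\Pi(\bnu)\leq\sum_{t\geq t_0}\frac{1}{t(\log t)^{1+c}}<\infty.\]
The inner series thus converges for almost every $\bnu$, and Kronecker's lemma gives the result.
\end{proof}

\subsection{Regret analysis}\label{sec:analysis}

We now prove Theorem~\ref{thm:main}. For all $t$ and all $a\neq i$, the equality $\Pi_t((Q_a,Q_i)\in\cS_{a,i})=1$ holds $\bP^\Pi$-almost surely. It therefore holds $\bP_{\bnu}$-almost surely for almost every $\bnu$. Fix an instance with this property for which Lemmas~\ref{lem:tail} and~\ref{lem:optimism} apply. Number the arms so that arm 1 is optimal, and let $a$ be suboptimal.

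\paragraph{A decomposition of the number of draws}
For any Borel set $B$, any $\delta\in(0,1)$ and any $I>0$,
\begin{equation}\label{eq:count}
\sum_{t}\ind_{(A_{t+1}=a,\ \Pi_t(Q_a\in B)>\delta)}\leq1+\frac{\log(1/\delta)}{I}+\sum_{n\geq1}\ind_{(W_{a,n}(B)>e^{-nI})}.
\end{equation}
Indeed, each $n\geq0$ is the value of $N_a(t)$ for at most one $t$ with $A_{t+1}=a$. At most $1+\log(1/\delta)/I$ of these values lie below $\log(1/\delta)/I$, and all the others satisfy $\delta\geq e^{-nI}$.

We use the usual splitting for optimistic algorithms \cite{CGMMS13,Kaufmann18}. Let $v\in(\mu_a,\mu^*)$ and $t_0\leq t<T$. If $A_{t+1}=a$, then $q_1(t)\leq v$ or $q_a(t)>v$. In the second case, \eqref{eq:quantile} gives $\Pi_t(Q_a\in B_v)>\delta_t\geq\delta_T$. Together with \eqref{eq:count}, this yields
\begin{equation}\label{eq:decomp}
N_a(T)\leq\frac{\log(1/\delta_T)}{I}+R_T,
\end{equation}
where
\begin{equation}\label{eq:remainder}
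R_T=t_0+1+\sum_{t=t_0}^{T-1}\ind_{(q_1(t)\leq v)}+\sum_{n\geq1}\ind_{(W_{a,n}(B_v)>e^{-nI})}.
\end{equation}
These inequalities hold on every trajectory, for every instance and every $c\geq0$.

\paragraph{First statement}
By Lemma~\ref{lem:tests}, $\KL(\nu_a,B_v)>0$ for $v>\mu_a$, so $\Km(\nu_a,\mu^*)>0$. Let $0<I<\Km(\nu_a,\mu^*)$ and choose $v\in(\mu_a,\mu^*)$ such that $I<\KL(\nu_a,B_v)$. The first sum in \eqref{eq:remainder} has expectation $o(\log T)$ by Lemma~\ref{lem:optimism}. The second has a finite expectation by Lemma~\ref{lem:tail}. Thus
\begin{equation}\label{eq:small}
\bE_{\bnu}[R_T]=o(\log T).
\end{equation}
Since $\log(1/\delta_T)\sim\log T$, we obtain $\limsup_T\bE_{\bnu}[N_a(T)]/\log T\leq1/I$. It remains to let $I$ increase to $\Km(\nu_a,\mu^*)$.

\paragraph{Second statement}
Let $0<I<J<\KP(\bnu,a)$. For $k\geq1$, let $U_k$ be the open ball of radius $1/k$ around $\nu_1$, for a metric defining the topology of $\cD$. Let $G_k$ be the closure in $\cD$ of
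\[\{Q\in\cD:\ m(Q)\geq\mu^*-1/k\ \text{ and }\ (Q,Q')\in\cS_{a,1}\text{ for some }Q'\in U_k\}.\]
The sets $G_k$ decrease. As $m$ is continuous and $\cS_{a,1}$ is closed, any $Q\in\bigcap_kG_k$ satisfies $m(Q)\geq\mu^*$ and $(Q,\nu_1)\in\cS_{a,1}$, hence $\KL(\nu_a,Q)>J$. The ball $\{Q:\KL(\nu_a,Q)\leq J\}$ is compact and does not meet $\bigcap_kG_k$, so it does not meet some $G_k$. We fix this $k$. Then $\nu_a\notin G_k$ and $\KL(\nu_a,G_k)>I$.

Put $v'=\mu^*-1/k$. Almost surely, for all $t$,
\[\Pi_t(m(Q_a)>v')\leq\Pi_t(Q_a\in G_k)+\Pi_t(Q_1\notin U_k).\]
So if $t_0\leq t<T$ and $A_{t+1}=a$, one of the following three events occurs:
\[q_1(t)\leq v',\qquad\Pi_t(Q_a\in G_k)>\delta_T/2,\qquad\Pi_t(Q_1\notin U_k)>\delta_t/2.\]
The expected number of such rounds is $o(\log T)$ for the first event, by Lemma~\ref{lem:optimism}. It is at most $\log(2/\delta_T)/I+O(1)$ for the second, by \eqref{eq:count} and Lemma~\ref{lem:tail}. Let $H_T$ be the number of such rounds for the third event. It suffices to prove that $\bE_{\bnu}[H_T]=o(\log T)$, and then to let $I$ increase to $\KP(\bnu,a)$.

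As arm 1 is the only optimal arm, the first statement gives $\bE_{\bnu}[t-N_1(t)]=O(\log t)$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $N_1(2^j)\geq2^{j-1}$ for all large $j$, and hence $N_1(t)\geq t/4$ for all large $t$. Take $0<\kappa<\KL(\nu_1,\cD\setminus U_k)$, which is possible by Lemma~\ref{lem:tests}. By Lemma~\ref{lem:tail}, almost surely $W_{1,n}(\cD\setminus U_k)\leq e^{-\kappa n}$ for all large $n$. Therefore, almost surely,
\[\Pi_t(Q_1\notin U_k)\leq e^{-\kappa t/4}\leq\delta_t/2\qquad\text{for all large }t,\]
and $\sup_TH_T<\infty$.

Finally, the proof of the first statement gives $H_T\leq N_a(T)\leq C\log T+R_T$, for a constant $C$ and a variable $R_T\geq0$ that satisfies \eqref{eq:small}. Hence
\[\frac{\bE_{\bnu}[H_T]}{\log T}\leq\bE_{\bnu}\left[\min\left(\frac{H_T}{\log T},C\right)\right]+\frac{\bE_{\bnu}[R_T]}{\log T},\]
which tends to zero by dominated convergence. \qed

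\section{From almost every instance to every instance}\label{sec:every}

\subsection{An exceptional instance}

In \cite{Kaufmann18}, a positive prior density is enough for optimality at all instances. This is no longer so when the arms are dependent under the prior. The next result is proved in Appendix~\ref{app:exception}.

\begin{proposition}\label{prop:exception}
Consider two Bernoulli arms whose means $(x_1,x_2)\in(0,1)^2$ have a prior density proportional to
\[1+\ind_{(x_1\leq1/4)}\,|x_2-1/2|^{-1/2}.\]
At the instance with means $(0.51,0.5)$ and for every $c\geq0$, Bayes-UCB satisfies $\bE_{\bnu}[N_2(T)]\geq T^{1/8}$ for all large $T$.
\end{proposition}

The density is constant near this instance. The trouble is that each draw of arm 2 lends support to the part of the prior under which arm 1 is poor. Thus the null set in Theorem~\ref{thm:main} is unavoidable, and a result valid at all instances has to limit the dependence between arms.

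\subsection{Optimality at a prescribed instance}

\begin{assumption}\label{ass:prior}
The prior has the form
\[\Pi(d\bQ)\propto w(\bQ)\,\pi_1(dQ_1)\cdots\pi_K(dQ_K),\]
where the $\pi_i$ are probability distributions on $\cD$, and $w:\cD^K\to[0,1]$ is measurable and bounded away from zero in a neighborhood of $\bnu$. For each $i$, $\nu_i$ and $\pi_i$-almost every $Q$ have densities $f_Q(x)$, measurable in $(Q,x)$, with respect to a common $\sigma$-finite measure. Posteriors are computed by Bayes' formula.
\end{assumption}

Independent priors correspond to a constant $w$. In an exponential family, the assumption holds at every instance whenever $\Pi$ has a continuous positive density that is at most a constant times a product of continuous positive densities. This includes all non-degenerate Gaussian priors for Gaussian means, and finite mixtures of product priors with continuous positive densities.

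\begin{theorem}\label{thm:every}
Let $\bnu\in\cD^K$. Suppose that Assumptions~\ref{ass:model} and~\ref{ass:prior} hold, together with one of the following conditions.
\begin{enumerate}
\item[(a)] $\cD$ is an exponential family, each $\pi_i$ gives positive mass to every non-empty open subset of $\Theta$, and $c\geq0$.
\item[(b)] $\cD$ is the set of all distributions on $[0,1]$, each $\nu_i$ has a Riemann integrable Lebesgue density, each $\pi_i$ gives positive mass to every sup-norm ball centered at a positive continuous density, and $c\geq0$.
\item[(c)] There are $\gamma>0$ and $D\geq0$ such that, for all $i$ and all $\beta\geq1$,
\[\pi_i\left(Q:\int(f_{\nu_i}/f_Q)^\beta\,d\nu_i\leq2\right)\geq\gamma\beta^{-D},\]
and $c>K(D+1)$. When $w$ is constant, $c>D$ is enough.
\end{enumerate}
Then, for every suboptimal arm $a$ and every $0<I<\Km(\nu_a,\mu^*)$, Bayes-UCB satisfies
\[\bE_{\bnu}[N_a(T)]\leq\frac{\log T}{I}+o(\log T).\]
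In cases (a) and (b), the remainder can be replaced by a constant that does not depend on $T$.
\end{theorem}

Case (a) with $d=1$, $S(x)=x$ and a constant $w$ gives the conclusion of the theorem of \cite{Kaufmann18} for the untruncated algorithm. Case (b) applies, for instance, to the logistic Gaussian process prior under which the density is proportional to the exponential of a Brownian motion.

Condition (c) holds with $D=d$ in a $d$-dimensional model if the prior density is bounded below near the true parameter $\theta_i$ and if, for $\theta$ near $\theta_i$,
\[|\log f_\theta(x)-\log f_{\theta_i}(x)|\leq|\theta-\theta_i|\,h(x),\qquad\text{with }\int e^{sh}d\nu_i<\infty\text{ for some }s>0.\]
Indeed, for $s$ small this integral is at most 2, and the set in (c) contains the ball of radius $s/\beta$ around $\theta_i$. Examples are the Student, logistic and Laplace location-scale families, and finite Gaussian mixtures at interior points of a compact parameter set. Uniform distributions with unknown endpoints satisfy (c) with $D=2$: use the intervals that contain the true one and are at most $2^{1/\beta}$ times as long.

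\subsection{Posterior odds and proof of Theorem~\ref{thm:every}}

The proof reduces to a statement about a single arm. Let $Y_1,Y_2,\dots$ be independent with law $P=\nu_i$, and let $\pi^n$ be the posterior obtained from the prior $\pi=\pi_i$ and $Y_1,\dots,Y_n$.

\begin{lemma}\label{lem:odds}
Suppose that $P$ and $\pi$ are as in case (a), (b) or (c) of Theorem~\ref{thm:every}.
\begin{enumerate}
\item If $B\subseteq\cD$ is closed, $P\notin B$ and $0<J<\KL(P,B)$, then $\sum_n\bP(\pi^n(B)>e^{-nJ})<\infty$.
\item Let $U$ be an open neighborhood of $P$ and $Z(U)=\sup_{n\geq0}1/\pi^n(U)$. In cases (a) and (b), $\bE[Z(U)]<\infty$. In case (c), there is a constant $C$ such that $\bP(Z(U)\geq x)\leq C(\log x)^D/x$ for all $x\geq3$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:odds}. The first statement follows Schwartz's method \cite{Schwartz65}. The reciprocal of a posterior probability, which appears in the second, is also the central quantity in the analysis of Thompson Sampling by Agrawal and Goyal \cite{AG13}.

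\begin{proof}[Proof of Theorem~\ref{thm:every}]
Let arm 1 be optimal. Choose $v\in(\mu_a,\mu^*)$ and $I',J$ such that $I<I'<J<\KL(\nu_a,B_v)$. We apply \eqref{eq:decomp} with $I'$ in place of $I$. Since $\log(1/\delta_T)/I'\leq(\log T)/I+O(1)$, we only have to bound $\bE_{\bnu}[R_T]$.

Choose open neighborhoods $U_i$ of the $\nu_i$ and $w_0>0$ such that $w\geq w_0$ on $\prod_iU_i$ and $m>v$ on $U_1$. Let $Z_i=\sup_n1/\pi_i^n(U_i)$, computed from the rewards $(Y_{i,s})_s$, and let $Z=w_0^{-1}\prod_iZ_i$. The $Z_i$ are independent. By Bayes' formula, $\Pi_t$ is proportional to the measure $w\cdot\bigotimes_i\pi_i^{N_i(t)}$. This measure has total mass at most 1, and gives mass at least $1/Z$ to $\prod_iU_i$. Consequently, for all $t$ and $n$,
\[\Pi_t(m(Q_1)>v)\geq1/Z\qquad\text{and}\qquad W_{a,n}(B_v)\leq Z\,\pi_a^n(B_v).\]
Inserting these bounds in \eqref{eq:remainder} and using \eqref{eq:quantile}, we get
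\begin{align*}
\bE_{\bnu}[R_T]\leq t_0+1&+\sum_{t=t_0}^{T-1}\bP_{\bnu}(Z\geq1/\delta_t)+\sum_{n\geq1}\bP_{\bnu}\big(Z>e^{n(J-I')}\big)\\
&+\sum_{n\geq1}\bP_{\bnu}\big(\pi_a^n(B_v)>e^{-nJ}\big).
\end{align*}
The third sum is finite by Lemma~\ref{lem:odds}.

In cases (a) and (b), $Z$ is integrable by independence. The second sum is then finite, and the first is at most $\bE_{\bnu}[Z]$ because $1/\delta_t\geq t$.

In case (c), for $s\in(0,1)$,
\[\bE_{\bnu}[Z_i^{1-s}]\leq3+C\int_3^\infty\frac{(\log x)^D}{x^{1+s}}\,dx\leq C's^{-(D+1)}.\]
Independence and Markov's inequality with $s=1/\log x$ give $\bP_{\bnu}(Z\geq x)\leq C''(\log x)^{K(D+1)}/x$ for $x\geq3$. So the second sum is finite. The terms of the first are $O((\log t)^{K(D+1)-c}/t)$, and it is $o(\log T)$ if $c>K(D+1)$. When $w$ is constant, $\Pi_t$ is a product and $\Pi_t(m(Q_1)>v)\geq1/Z_1$. We may then replace $Z$ by $Z_1$ in the first sum, which is $o(\log T)$ as soon as $c>D$.
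\end{proof}

\section{Conclusion}

The asymptotic optimality of Bayes-UCB is not tied to one-parameter families, nor to independent or smooth priors. For $c>0$ and any proper prior, the algorithm meets the left-continuous version of the Burnetas--Katehakis bound at almost every instance of a closed model or an exponential family, and it benefits from the structure that the prior encodes. Exceptional instances exist in general, and Theorem~\ref{thm:every} excludes them for broad classes of priors. Our remainder terms depend on the instance and are not explicit, and improper priors are outside the scope of our arguments. Two questions remain open: the size of the second-order term for nonparametric priors, and a description of the dependent priors for which the constant $1/\KP$ is exact when $K\geq3$.

\appendix

\bigskip
\noindent Appendix~\ref{app:tests} constructs the tests of Lemma~\ref{lem:tests}. Appendix~\ref{app:odds} establishes the single-arm bounds of Lemma~\ref{lem:odds}. Appendix~\ref{app:examples} treats the two counterexamples.

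\section{Construction of the tests}\label{app:tests}

We prove Lemma~\ref{lem:tests}. The sequence $F_n=\R^n$, which we include in $\cT$, settles the case $B=\emptyset$. Assume from now on that $B$ is not empty.

\paragraph{Closed models}
Let $\overline B$ be the closure of $B$ in $\cM$, which is compact. By Definition~\ref{def:closed}, a point $Q\in\overline B$ with $\KL(P,Q)<\infty$ belongs to $\cD$, and hence to $B$. So $\KL(P,B)$ is the minimum over $\overline B$ of the lower semicontinuous function $\KL(P,\cdot)$. It is positive because $P\notin\overline B$.

Increasing $J$ if necessary, we may take it rational. Let $\Phi$ be a fixed countable dense set of continuous real functions on $[-\infty,+\infty]$. The Donsker--Varadhan formula \cite[Lemma~6.2.13]{DZ98} states that
\[\KL(P,Q)=\sup_{\varphi\text{ continuous}}\left\{\int\varphi\,dP-\log\int e^\varphi dQ\right\}.\]
Let $Q\in\overline B$. As $\KL(P,Q)>J$, some $\varphi$ makes the expression in braces larger than $J$. After adding a constant to $\varphi$ and approximating it uniformly, we find $\varphi\in\Phi$ such that
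\[\int\varphi\,dP>J\qquad\text{and}\qquad\int e^\varphi dQ<1.\]
The second condition is open in $Q$. By compactness, there is a finite set $\Psi\subset\Phi$ such that every $\varphi\in\Psi$ satisfies the first condition, and every $Q\in\overline B$ satisfies the second for some $\varphi\in\Psi$. Define
\[F_n=\Big\{y\in\R^n:\ \sum_{s=1}^n\varphi(y_s)\geq nJ\ \text{ for all }\varphi\in\Psi\Big\}.\]
Markov's inequality gives $Q^n(F_n)\leq e^{-nJ}$ for all $Q\in B$. Hoeffding's inequality gives $P^n(F_n^c)\leq|\Psi|e^{-\kappa n}$ for some $\kappa>0$. These sequences are indexed by the countably many pairs $(\Psi,J)$.

\paragraph{Exponential families}
Write $P=\nu_{\theta_0}$ and
\[k(\theta)=\KL(\nu_{\theta_0},\nu_\theta)=b(\theta)-b(\theta_0)-\nabla b(\theta_0)\cdot(\theta-\theta_0).\]
This function is convex and vanishes only at $\theta_0$. Choose $r>0$ such that the closed ball of radius $r$ around $\theta_0$ lies in $\Theta\setminus B$. With $\gamma_0=r^{-1}\min_{|\theta-\theta_0|=r}k(\theta)>0$, convexity gives
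\begin{equation}\label{eq:growth}
k(\theta)\geq\gamma_0|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta\text{ with }|\theta-\theta_0|\geq r.
\end{equation}
In particular $\KL(P,B)\geq\gamma_0r>0$.

Choose $\eta\in(0,1)$ such that $(1-\eta)\KL(P,B)\geq J$. Let $O$ be an open ball with rational center and radius that contains $\nabla b(\theta_0)$ and has diameter at most $\eta\gamma_0$. Put $\bar S_n=\frac1n\sum_{s\leq n}S(y_s)$ and $F_n=\{\bar S_n\in O\}$. On $F_n$, the log-likelihood ratio of any $\theta\in B$ to $\theta_0$ is
\[n\big[(\theta-\theta_0)\cdot(\bar S_n-\nabla b(\theta_0))-k(\theta)\big]\leq-n(1-\eta)k(\theta)\leq-nJ,\]
by \eqref{eq:growth}. Hence $\nu_\theta^n(F_n)\leq e^{-nJ}$. Under $P$, the vector $S$ has mean $\nabla b(\theta_0)$ and a finite Laplace transform near the origin, so Chernoff's inequality gives $P^n(F_n^c)\leq Ce^{-\kappa n}$. There are countably many balls $O$. \qed

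\section{Bounds on posterior odds}\label{app:odds}

We prove Lemma~\ref{lem:odds}. Define
\[L_n(Q)=\prod_{s=1}^n\frac{f_Q(Y_s)}{f_P(Y_s)},\qquad\Lambda_n(A)=\int_AL_n(Q)\,d\pi(Q),\]
so that $\pi^n(A)=\Lambda_n(A)/\Lambda_n(\cD)$. The process $\Lambda_n(A)$ is a non-negative supermartingale started at $\pi(A)$. For a Borel set $F_n\subseteq\R^n$, identified with the event $\{(Y_1,\dots,Y_n)\in F_n\}$,
\begin{equation}\label{eq:change}
\bE[\ind_{F_n}\Lambda_n(A)]\leq\int_AQ^n(F_n)\,d\pi(Q).
\end{equation}
In each of the three cases we prove the second statement of the lemma, together with
\begin{equation}\label{eq:denominator}
\sum_{n\geq1}\bP\big(\Lambda_n(\cD)<e^{-n\eta}\big)<\infty\qquad\text{for all }\eta>0.
\end{equation}

The first statement follows from \eqref{eq:denominator}. Indeed, take $\eta>0$ with $J+2\eta<\KL(P,B)$, and apply Lemma~\ref{lem:tests} with the exponent $J+2\eta$. By \eqref{eq:change} and Markov's inequality,
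\[\bP(\pi^n(B)>e^{-nJ})\leq P^n(F_n^c)+\bP\big(\Lambda_n(\cD)<e^{-n\eta}\big)+e^{-n\eta},\]
which is summable.

Write $U^c=\cD\setminus U$ and note that
\begin{equation}\label{eq:Z}
Z(U)=1+\sup_{n\geq0}\frac{\Lambda_n(U^c)}{\Lambda_n(U)}.
\end{equation}
In cases (a) and (b), it is thus enough to show that the expectations of the odds $\Lambda_n(U^c)/\Lambda_n(U)$ are bounded by a convergent geometric series.

\subsection{Case (a): exponential families}

Let $P=\nu_{\theta_0}$. Shrinking $U$ only increases $Z(U)$, so we may assume that $U$ is the open ball of radius $2r$ around $\theta_0$, with $\overline U\subset\Theta$. We first show that for every $\eta>0$ there is $\gamma_\eta>0$ such that, for all $n$ and all observations,
\begin{equation}\label{eq:local}
\Lambda_n(U)\geq\gamma_\eta e^{-n\eta}L_n(\lambda)\qquad\text{whenever }|\lambda-\theta_0|\leq r.
\end{equation}
For $n=0$ this holds with any $\gamma_\eta\leq\pi(U)$. Let $n\geq1$. Choose $\varepsilon\in(0,r/2)$ such that $|b(\theta)-b(\theta')|\leq\eta$ for all $\theta,\theta'\in\overline U$ with $|\theta-\theta'|\leq2\varepsilon$. Let $z$ be a unit vector with $z\cdot\bar S_n=|\bar S_n|$, and let $V$ be the open ball of radius $\varepsilon$ around $\lambda+\varepsilon z$. Then $V\subseteq U$. Every $\theta\in V$ satisfies $(\theta-\lambda)\cdot\bar S_n\geq0$ and $b(\theta)\leq b(\lambda)+\eta$, hence $L_n(\theta)\geq e^{-n\eta}L_n(\lambda)$. Now cover $\overline U$ by finitely many open balls of radius $\varepsilon/2$. The ball $V$ contains one of them, so $\pi(V)$ is bounded below by a positive constant that depends neither on $\lambda$ nor on $z$. This proves \eqref{eq:local}. The choice $\lambda=\theta_0$ gives \eqref{eq:denominator}.

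Any $\theta\in U^c$ can be written $\theta=\theta_0+\rho u$, with $|u|=1$ and $\rho\geq2r$. We compare it with the intermediate point $\lambda(\theta)=\theta_0+ru$. Let $g(x)=b(\theta_0+xu)$ for $x\in[0,\rho]$. Since $\theta_0+\theta-\lambda(\theta)=\theta_0+(\rho-r)u$ lies in $\Theta$,
\[\bE\left[\frac{L_n(\theta)}{L_n(\lambda(\theta))}\right]=\exp\Big(-n\big[g(\rho)-g(\rho-r)-g(r)+g(0)\big]\Big).\]
By convexity, $g(\rho)-g(\rho-r)\geq g(2r)-g(r)$. The bracket is therefore at least
\[2\kappa:=\min_{|u|=1}\big\{b(\theta_0+2ru)-2b(\theta_0+ru)+b(\theta_0)\big\},\]
which is positive by strict convexity and compactness. Applying \eqref{eq:local} with $\eta=\kappa$ and $\lambda=\lambda(\theta)$ for each $\theta$, we obtain
\[\bE\left[\frac{\Lambda_n(U^c)}{\Lambda_n(U)}\right]\leq\frac{e^{n\kappa}}{\gamma_\kappa}\int_{U^c}\bE\left[\frac{L_n(\theta)}{L_n(\lambda(\theta))}\right]d\pi(\theta)\leq\frac{e^{-n\kappa}}{\gamma_\kappa}.\]

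\subsection{Case (b): densities on $[0,1]$}

For a positive continuous function $g$ on $[0,1]$ with $\int g\,dP<1$, let
\[V(g)=\{Q:f_Q\geq gf_P\text{ almost everywhere}\}.\]
We claim that $\pi(V(g))>0$. As $gf_P$ is Riemann integrable, it has a continuous majorant $f_0$ with $\zeta:=1-\int_0^1f_0>0$. The function $f_0+\zeta$ is a positive continuous density, and the sup-norm ball of radius $\zeta$ around it is contained in $V(g)$. This proves the claim. Taking $g$ constant, equal to $e^{-\eta/2}$, gives $\Lambda_n(\cD)\geq\pi(V(g))e^{-n\eta/2}$ almost surely, and \eqref{eq:denominator} follows.

By definition of the weak topology, there are $\varepsilon\in(0,1]$ and continuous functions $\varphi_1,\dots,\varphi_k$, with $|\varphi_j|\leq1$ and $\int\varphi_j\,dP=0$, such that
\[U^c\subseteq\bigcup_{j=1}^kG_j,\qquad\text{where }G_j=\Big\{Q:\int\varphi_j\,dQ\geq2\varepsilon\Big\}.\]
Let $\rho=\varepsilon/10$ and $h_j=1+\rho(\varepsilon-\varphi_j)$, so that $|h_j-1|\leq2\rho$. The inequality $1/(1+x)\leq1-x+2x^2$, valid for $|x|\leq1/2$, gives
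\[\int\frac{dP}{h_j}\leq1-\rho\varepsilon+8\rho^2<1.\]
So $V_j=V(1/h_j)$ has positive prior mass. Any $Q\in V_j$ satisfies $f_Q\geq(1-2\rho)f_P$, hence $\int|f_Q-f_P|\leq4\rho<2\varepsilon$, and $Q$ lies in none of the sets $G_1,\dots,G_k$. Thus $V_j\subseteq U$ and, almost surely,
\[\Lambda_n(U)\geq\pi(V_j)\prod_{s=1}^n\frac{1}{h_j(Y_s)}.\]
On the other hand, $\int h_j\,dQ\leq1-\rho\varepsilon$ for $Q\in G_j$. Therefore
\[\bE\left[\frac{\Lambda_n(U^c)}{\Lambda_n(U)}\right]\leq\sum_{j=1}^k\frac{1}{\pi(V_j)}\int_{G_j}\Big(\int h_j\,dQ\Big)^nd\pi(Q)\leq(1-\rho\varepsilon)^n\sum_{j=1}^k\frac{1}{\pi(V_j)}.\]

\subsection{Case (c): polynomial prior mass}

Let $V_\beta$ be the set that appears in condition (c). By Jensen's inequality, $\KL(P,Q)\leq(\log2)/\beta$ on $V_\beta$. Since $\KL(P,U^c)>0$ by Lemma~\ref{lem:tests}, there is $\beta_0\geq1$ such that $V_\beta\subseteq U$ for $\beta\geq\beta_0$. For $\beta\geq\max(n,\beta_0)$, Jensen's inequality also gives
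\[\bE\left[\left(\frac{\Lambda_n(V_\beta)}{\pi(V_\beta)}\right)^{-\beta}\right]\leq\frac{1}{\pi(V_\beta)}\int_{V_\beta}\bE\big[L_n(Q)^{-\beta}\big]\,d\pi(Q)\leq2^n\leq e^\beta.\]
With $\gamma'=e^{-2}\gamma$, Markov's inequality yields
\begin{equation}\label{eq:thick}
\bP\big(\Lambda_n(U)<\gamma'\beta^{-D}\big)\leq e^{-\beta}\qquad\text{for }\beta\geq\max(n,\beta_0).
\end{equation}
The choice $\beta=n$ proves \eqref{eq:denominator}.

Let $x\geq3$ and let $N\geq\beta_0$ be an integer. By \eqref{eq:Z}, if $Z(U)\geq x$ then $\Lambda_n(U^c)\geq(x/2)\Lambda_n(U)$ for some $n$. For $n\leq N$, we use \eqref{eq:thick} with $\beta=N$ and the maximal inequality for the non-negative supermartingale $\Lambda_n(U^c)$. The probability that some $n\leq N$ has this property is at most
\[(N+1)e^{-N}+\frac{2N^D}{\gamma'x}.\]
For $n>N$, we use \eqref{eq:thick} with $\beta=n$, the tests of Lemma~\ref{lem:tests} for $B=U^c$ and some exponent $J'>0$, and \eqref{eq:change}. As $x/2\geq1$, the probability that $n$ has the property is at most
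\[e^{-n}+Ce^{-\kappa n}+n^De^{-nJ'}/\gamma'.\]
Summing these bounds, we find $C',\kappa'>0$, which depend neither on $x$ nor on $N$, such that
\[\bP(Z(U)\geq x)\leq\frac{2N^D}{\gamma'x}+C'e^{-\kappa'N}.\]
Taking $N=\lceil\max(\beta_0,1/\kappa')\log x\rceil$ concludes the proof. \qed

\section{The two counterexamples}\label{app:examples}

In both proofs, $L$ denotes the number of zeros that precede the first one in the sequence $(Y_{1,s})_{s\geq1}$.

\subsection{Proof of Proposition~\ref{prop:TS}}\label{app:TS}

Let $n\geq t_0$ and $T_n=M2^{n-1}$. We work on the event $\{L=n\}$, which has probability $2^{-n-1}$. Whenever $N_1(t)=n$, the posterior probability that arm 1 has mean $1/2$ equals $1/(1+M2^n)$.

For Bayes-UCB with $c=0$, this probability is below $\delta_t=1/t$ if $t<T_n$. Then $q_1(t)=0<q_2(t)=1/4$, so $N_1(T_n)\leq n$. Thompson Sampling draws arm 1 in such a round with probability less than $1/(2T_n)$. By a union bound, it satisfies $N_1(T_n)\leq n$ with conditional probability at least $1/2$. The events $\{L=n\}$ are disjoint, so for both algorithms
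\[\bE_{\bnu}[N_2(T)]\geq\sum_{n\geq t_0:\ T_n\leq T}2^{-n-2}(T_n-n)=\frac{M}{8}\,\frac{\log T}{\log2}-O(1).\]
This proves the proposition. \qed

\subsection{Proof of Proposition~\ref{prop:exception}}\label{app:exception}

Let $\ell_N(x)$ be the likelihood ratio of the mean $x$ to the mean $1/2$ for the first $N$ rewards of arm 2, and set
\[u_N=\int_0^1\ell_N(x)\,dx,\qquad u_N'=\int_0^1\ell_N(x)\,|x-1/2|^{-1/2}dx.\]
Since $\ell_N(\frac12+s)\ell_N(\frac12-s)=(1-4s^2)^N$, one has $\ell_N(\frac12+s)+\ell_N(\frac12-s)\geq2(1-4s^2)^{N/2}$. Integrating over $0<s<1/(4\sqrt{N+1})$ gives, for an absolute constant $\gamma>0$,
\[u_N\geq\gamma(N+1)^{-1/2},\qquad u_N'\geq\gamma(N+1)^{-1/4}.\]
Let $\hat\mu_N$ be the empirical mean of these rewards and $\kl$ the Bernoulli divergence. Pinsker's inequality and the bound $\kl(y,1/2)\leq4(y-1/2)^2$ show that
\[\ell_N(x)=e^{N\kl(\hat\mu_N,1/2)-N\kl(\hat\mu_N,x)}\leq e^{4N(\hat\mu_N-1/2)^2}\,e^{-2N(x-\hat\mu_N)^2}.\]
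By the law of the iterated logarithm, the first factor on the right is almost surely at most $(\log N)^3$ for large $N$. So $u_N=O(N^{-1/2}(\log N)^3)$ almost surely.

Put $v=0.49$. The same bound shows that $\sup_{x\leq v}\ell_N(x)$ is almost surely exponentially small. Hence the two probability densities
\begin{equation}\label{eq:two}
\ell_N(x)/u_N\qquad\text{and}\qquad\ell_N(x)\,|x-1/2|^{-1/2}/u_N'
\end{equation}
give to $(v,1)$ masses that are positive for every $N$ and tend to one. It follows that there are a constant $C$ and an event $\Omega_0$ of probability at least $1/2$, determined by the rewards of arm 2, on which the following holds for all $N\geq0$: both masses are at least $1/C$, and $u_N/u_N'\leq C(N+1)^{-1/5}$.

Let $n$ be large and $T_n=\lfloor2.3^n\rfloor$. On $\Omega_0\cap\{L\geq n\}$, consider a round $t\leq T_n$ with $N_1(t)=n$. The posterior of $x_2$ is a mixture of the densities \eqref{eq:two} with $N=t-n$. So $\Pi_t(x_2>v)\geq1/C>\delta_n\geq\delta_t$, and $q_2(t)>v$. For arm 1, we use $\int_0^{1/4}(1-x)^ndx\geq1/(4(n+1))$ and $t-n+1\geq t/(n+1)$ to get
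\[\Pi_t(x_1>v)\leq\frac{(1-v)^n\,u_{t-n}}{u'_{t-n}\int_0^{1/4}(1-x)^ndx}\leq4C(n+1)^2\,0.51^n\,t^{-1/5}.\]
Since $0.51\times2.3^{4/5}<1$, for $n$ large the right-hand side is at most $\delta_t$ for all $t\in[n,T_n]$. Then $q_1(t)\leq v<q_2(t)$, and arm 1 is drawn at most $n$ times in the first $T_n$ rounds.

The events $\Omega_0$ and $\{L\geq n\}$ are independent, and the second has probability $0.49^n$. Therefore
\[\bE_{\bnu}[N_2(T_n)]\geq\tfrac12\,0.49^n\,(T_n-n).\]
As $0.49\times2.3>2.3^{1/8}$, the right-hand side exceeds $T_{n+1}^{1/8}$ for large $n$. The result follows because $N_2(T)$ is non-decreasing in $T$. \qed

\end{document}
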